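\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbb A}
\newcommand{\1}{\mathbf 1}
\newcommand{\old}{\mathrm{old}}
\newcommand{\e}{\mathrm e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{An Energy Approach To Prove Convergence of PPO\\ With Active Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal Policy Optimization (PPO) passes repeatedly over each batch of rollouts and relies on clipping to keep these passes safe. Let $h$ be the sum of the step sizes spent on one batch, $\epsilon$ the clip range and $L$ the smoothness constant. The stationarity bound of D\"oring et al.\ is informative only for $h=O(\min\{\epsilon,1/L\})$, in a range where no sample is ever clipped. Under the same assumptions we prove a bound, for reshuffled minibatches and PPO's original clipping rule, that stays informative up to $h$ of order $1/\epsilon$. The residual gradient caused by the surrogate is $O(h\epsilon)$, and an example shows that this order is sharp. Symmetric clipping can fail already at $h$ of order $\epsilon$. As a consequence, PPO reaches gradient norm $\nu$ with $O(\nu^{-2})$ batches, however large $L$ is, while policy gradient needs $\Omega(L\nu^{-2})$ in the worst case under every step-size schedule. For long cycles our batch size grows with the dimension, and we show that some such dependence is unavoidable.
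\end{abstract}

\section{Introduction}

Policy gradient methods train a parametrized policy $\pi_\theta$ by ascending its expected return $J(\theta)$ \cite{Sutton}. In their basic form, for instance A2C \cite{A2C}, each batch of rollouts pays for one update. Trust region methods \cite{KL,TRPO} extract more from a batch by optimizing a surrogate under a constraint. PPO \cite{PPO} removes the constraint and runs several epochs of minibatch ascent on
\[
\hat\E_t\big[\min\big(r_t(\theta)\hat\A_t,\ \mathrm{clip}(r_t(\theta),1-\epsilon,1+\epsilon)\hat\A_t\big)\big],
\qquad r_t(\theta)=\frac{\pi_\theta(A_t;S_t)}{\pi_{\theta_\old}(A_t;S_t)},
\]
where $\hat\A_t$ estimates the advantage of the sampling policy $\pi_{\theta_\old}$.

D\"oring et al.\ \cite[Theorem 6.2]{D} proved a convergence theorem for this update mechanism with a symmetric version of the clipping. Consider $C$ cycles, each with $n$ fresh rollouts and $K$ reshuffled epochs of $m$ steps of size $\eta$. Call $h=\eta Km$ the \emph{cycle length}. For critic bias $\delta$, smoothness $L$ and any $q\in(0,1)$, their bound has the form
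\begin{equation}\label{eq:source}
\min_{c,e}\E|\nabla J(\theta_{c,e,0})|^2
=O\Big(\frac1{hC}+h^2L^2+\Big(\frac h\epsilon\Big)^q+\frac1n+\delta^2\Big).
\end{equation}
The second term requires $hL\ll1$, so that a whole cycle is close to a single A2C step of size $h$. The third requires $h\ll\epsilon$, so that clipping never occurs. The two features that distinguish PPO from A2C are thus switched off wherever the bound is small. This leads us to ask:

\medskip
\emph{How long can a cycle be when clipping is active, and what do long cycles gain?}
\medskip

We do not compare the inner gradients with the gradient at the start of the cycle. We treat the clipped objective as an energy. Its increase bounds the squared distance travelled, and clipping caps this increase at order $\epsilon$. Clipping also limits the damage done by the shift of the state distribution.

\medskip
\emph{Main contributions:}
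\begin{itemize}\setlength{\itemsep}{0.2em}
\item A policy improvement bound whose error is $O(\epsilon|\theta-\theta_\old|)$, so that it decreases as clipping gets tighter (Theorem~\ref{thm:surrogate}).
\item A convergence theorem for every number of epochs (Theorems~\ref{thm:det} and~\ref{thm:main}). The term $h/\epsilon$ in \eqref{eq:source} becomes $h\epsilon$, and it is absent below a constant cycle length. The term $h^2L^2$ gives way to a discretization error that vanishes as $\eta\to0$ with $h$ fixed.
\item A bound of $O(\nu^{-2})$ cycles for gradient norm $\nu$, independent of $L$ (Corollary~\ref{cor}). The bound \eqref{eq:source} needs at least order $\nu^{-4}$ cycles. Exact policy gradient needs order $L\nu^{-2}$ (Proposition~\ref{prop:pg}).
\item Examples showing that the residual $h\epsilon$ is sharp, that symmetric clipping does not admit long cycles, and that the dimension cannot be dropped (Section~\ref{sec:sharp}).
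\end{itemize}
This settles two questions from the conclusion of \cite{D}: asymmetric clipping makes a provable difference, and the comparison with the cycle start can be avoided.

\section{Policy Gradient Basics}

We consider a finite MDP with horizon $T$, discount $\gamma\in(0,1]$ and a fixed initial law. The policies $\pi_\theta$, $\theta\in\R^d$, are differentiable and strictly positive. The objective is $J(\theta)=\E^{\pi_\theta}[\sum_{t<T}\gamma^tR_t]$, and $\Delta_0$ is the gap between $\sup J$ and the value at the initial parameter. With the advantage $\A^\pi_t=Q^\pi_t-V^\pi_t$, the policy gradient theorem reads
\[
\nabla J(\theta)=\sum_{t<T}\gamma^t\,\E^{\pi_\theta}\big[\nabla\log\pi_\theta(A_t;S_t)\,\A^{\pi_\theta}_t(S_t,A_t)\big].
\]
We also use the performance difference identity of \cite{KL}, in the finite-horizon form of \cite[Proposition C.1]{D}:
\begin{equation}\label{eq:pdl}
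J(\theta)-J(\theta_\old)=\sum_{t<T}\gamma^t\,\E^{\pi_\theta}\big[\A_t^{\pi_{\theta_\old}}(S_t,A_t)\big].
\end{equation}

\section{Related Work}

Global convergence of neural PPO variants goes back to \cite{Liu}, and stationarity of PPO-Clip was studied in \cite{Jin}. We follow the formalism and assumptions of \cite{D}. Two later analyses are close to ours. Su et al.\ \cite{Su} include a learned critic, which we do not, and control batch reuse by uniform deviation bounds. They assume a KL budget along the inner iterates, and their error contains this budget divided by $\epsilon^2$. Dai, Liu and Wen \cite{Dai} prove global bounds for regularized tabular softmax policies with reshuffling. Their ascent lemma already absorbs the drift of short cycles into the progress term. It requires the cycle length to be below both the inverse smoothness constant and a multiple of $\epsilon$. In \cite{D,Su,Dai}, tighter clipping weakens the guarantee.

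Huang et al.\ \cite{Huang} analyze long inner loops for softmax linear policies in contextual bandits, where a KL regularizer keeps the update local. Wang et al.\ \cite{Wang} prove stationarity for a population version of clipped updates in model predictive control. It is known that clipping does not confine the ratios to the clip range \cite{Engstrom}. The region we obtain is indeed wider, of radius $O(\sqrt{h\epsilon})$.

The idea that many cheap steps on a surrogate can save expensive queries appears in \cite{Vaswani,Lavington,Woodworth}, with explicit proximal terms. Our treatment of unclipped epochs adapts the reshuffling analysis of \cite{RR}. For clipped epochs we combine the incremental subgradient estimate of \cite{NB} with the moving comparison point that Zamani and Glineur \cite{ZG} use for last iterates.

We work under the assumptions of \cite{D}, including the independence of rollouts used in their variance estimate.

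\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}\setlength{\itemsep}{0.2em}
\item The rewards satisfy $|R_t|\le R_*$.
\item Each score $\nabla\log\pi_\theta(a;s)$ has Euclidean norm at most $\Pi_*$ and is $L_s$-Lipschitz in $\theta$.
\item For every $\theta$, rollouts of $\pi_\theta$ come with estimates $|\hat\A_t|\le A_*$ whose bias $\zeta_t=\E[\hat\A_t\mid S_t,A_t]-\A_t^{\pi_\theta}(S_t,A_t)$ satisfies $\E\zeta_t^2\le\delta^2$. This holds conditionally on earlier cycles, given which the rollouts of a cycle, with their estimates, are i.i.d.
\end{itemize}
\end{assumption}

Throughout, $\epsilon\in(0,1)$ and
\[
G=3TA_*\Pi_*,\qquad L=3TA_*(L_s+\Pi_*^2),\qquad \rho=\frac{\epsilon}{4\Pi_*}.
\]
The symbol $\lesssim$ hides absolute constants. The symbol $O$ may also hide $T,R_*,A_*,\Pi_*$ (and $|\mathcal A|$ in \eqref{eq:source}), but never $L_s$ or $d$. The symbol $\tilde O$ additionally hides logarithms.

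\section{Rethinking Clipping}

Subtracting $\hat\A_t$ from the integrand of the PPO objective leaves
\[
\psi_t(\theta)=\min\{(r_t(\theta)-1)\hat\A_t,\ \epsilon|\hat\A_t|\}.
\]
Each sample can thus contribute a gain of at most $\epsilon A_*$, while its losses count in full. The symmetric rule of \cite{D} discards every sample with $|r_t-1|>\epsilon$, so it caps the losses too. Define
\[
F(\theta)=\sum_{t<T}\gamma^t\,\E^{\pi_{\theta_\old}}[\psi_t(\theta)].
\]

\begin{theorem}[Policy improvement under clipping]\label{thm:surrogate}
Let Assumption~\ref{ass} hold and let $D=|\theta-\theta_\old|\le1/(T\Pi_*)$. Then
\begin{equation}\label{eq:improve}
J(\theta)-J(\theta_\old)\ge \e^{T\Pi_*D}F(\theta)-TGD\min\{\epsilon,2\Pi_*D\}-5T\Pi_*\delta D.
\end{equation}
If also $D\le\rho$, then
\begin{equation}\label{eq:gradbias}
|\nabla J(\theta)-\nabla F(\theta)|\le4T\Pi_*GD+13T\Pi_*\delta.
\end{equation}
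\end{theorem}

\begin{proof}[Sketch of proof]
By \eqref{eq:pdl}, the true improvement is the unclipped surrogate with states reweighted by factors between $\e^{-T\Pi_*D}$ and $\e^{T\Pi_*D}$. In the worst case, losses receive the largest factor and gains the smallest. Compared with giving the largest factor to everything, this costs $O(D)$ times the total gain. The total gain is $O(\epsilon)$. The full proof is in Appendix~\ref{app:surrogate}.
\end{proof}

The quadratic branch of \eqref{eq:improve} is of the familiar type \cite{KL,TRPO}. The linear branch is what permits long cycles. Neither involves $L_s$.

\section{Deterministic Convergence}\label{sec:det}

We begin with exact advantages and exact expectations. Cycle $c$ sets $\theta_\old=\theta_{c,0}$, performs
\begin{equation}\label{eq:exact}
\theta_{c,e+1}=\theta_{c,e}+\eta\sum_{t<T}\gamma^t\,\E^{\pi_{\theta_\old}}\big[\A_t\nabla r_t(\theta_{c,e})\,\1\{(r_t(\theta_{c,e})-1)\A_t\le\epsilon|\A_t|\}\big]
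\end{equation}
for $e=0,\dots,K-1$, and ends with $\theta_{c+1,0}=\theta_{c,K}$. Here $\A_t=\A_t^{\pi_{\theta_\old}}(S_t,A_t)$, and an epoch has $m=1$ step. In this section and the next, put
\[
\alpha=\eta m,\qquad h=\alpha K,\qquad \ell=h\,\Pi_*G.
\]
The number $\ell$ is the cycle length on the scale of the ratios. If $\ell\le\epsilon/4$, no ratio leaves the clip range (Lemma~\ref{lem:basic}). Our step-size condition concerns a single epoch and does not restrict $K$:
\begin{equation}\label{eq:step}
\alpha\le\min\Big\{\frac1{6L},\frac\rho G\Big\}.
\end{equation}
The cost of crossing the kinks of the objective in discrete steps is
\[
\xi=\frac{3G^2(6hL+1+\log K)}{K}\,\1\{\ell>\epsilon/4\}.
\]
For fixed $h$, it tends to zero with $\eta$.

\begin{theorem}[Exact gradients]\label{thm:det}
Under Assumption~\ref{ass} with $\hat\A_t=\A_t$ and under \eqref{eq:step}, the scheme \eqref{eq:exact} satisfies, for all $C,K\ge1$,
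\[
\min_{c<C,\,e<K}|\nabla J(\theta_{c,e})|\lesssim\sqrt{\frac{\Delta_0}{hC}}+\frac{\Pi_*\Delta_0}{\epsilon C}+GT^2\,\ell\epsilon\,\1\{T\ell>\tfrac1{32}\}+\sqrt\xi+\frac{\ell\,\xi}{\epsilon G}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:conv}. Its mechanism is easiest to see for a gradient flow $x(t)$ of $F$ on $[0,h]$. The surrogate gain is $\Gamma=\int_0^h|\dot x|^2$, so the displacement is at most $\sqrt{h\Gamma}$. By \eqref{eq:improve}, the return increases by at least $\Gamma/2-O(h\epsilon^2)$. As $J$ is bounded, the long-run average of $\Gamma$ is $O(h\epsilon^2)$. If the flow leaves the ball of radius $\rho$ with slope at least $\nu$, then $\Gamma\ge\rho\nu$. This forces $\nu=O(h\epsilon)$.

\section{Reshuffling Analysis: Convergence With Long Cycles}\label{sec:main}

Cycle $c$ now samples $n$ rollouts at $\theta_\old=\theta_{c,0,0}$ and stores their $N=nT$ transitions. Transition $i$, with time index $t_i$, ratio $r_i$ and estimate $\hat\A^i$, defines
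\begin{align*}
f_i(\theta)&=T\gamma^{t_i}\min\{(r_i(\theta)-1)\hat\A^i,\ \epsilon|\hat\A^i|\},\\
g_i(\theta)&=T\gamma^{t_i}\hat\A^i\,\nabla r_i(\theta)\,\1\{(r_i(\theta)-1)\hat\A^i\le\epsilon|\hat\A^i|\}.
\end{align*}
Each epoch $e=0,\dots,K-1$ draws a fresh uniform permutation, cuts it into $m=N/B$ minibatches $\mathcal B_0,\dots,\mathcal B_{m-1}$ of size $B$, and performs
\[
\theta_{c,e,k+1}=\theta_{c,e,k}+\frac\eta B\sum_{i\in\mathcal B_k}g_i(\theta_{c,e,k}),\qquad k=0,\dots,m-1.
\]
We set $\theta_{c,e+1,0}=\theta_{c,e,m}$ and $\theta_{c+1,0,0}=\theta_{c,K,0}$. This is Algorithm~1 of \cite{D} with the clipping rule of \cite{PPO}. There is no projection, penalty or early stopping.

We also define an output $\tilde\theta$, which needs no further samples. Let $\tau_c$ be the first $e$ with $|\theta_{c,e,0}-\theta_{c,0,0}|>\rho$, and $\tau_c=K$ if there is none. Draw $c$ uniformly. Among the points $\theta_{c,e,0}$ with $e<\tau_c$, let $\tilde\theta$ minimize $|\frac1N\sum_ig_i|$.

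\begin{theorem}[Main theorem]\label{thm:main}
Let Assumption~\ref{ass} and \eqref{eq:step} hold, and let $C,K,n\ge1$ be arbitrary. With $\Lambda=d\log(3nK)$, put
\[
X=\frac{\Delta_0}{hC}+\frac{G^2\Lambda}n+T^2\Pi_*^2\delta^2+\xi+\chi,
\qquad \chi=T^2G^2\epsilon^2\,\1\{T\ell>\tfrac1{32}\}.
\]
Then
\begin{align}
\min_{c<C,\,e<K}\E|\nabla J(\theta_{c,e,0})|^2&\lesssim\Big(1+\frac\ell\epsilon\Big)X,\label{eq:main1}\\
\E|\nabla J(\tilde\theta)|&\lesssim\sqrt X+\frac{\ell}{\epsilon G}\,X.\label{eq:main2}
\end{align}
If $\ell\le\epsilon/4$, both bounds also hold for symmetric clipping. If moreover $hL\le1/200$, they hold with $\Lambda=1$.
\end{theorem}

The proof is in Appendix~\ref{app:conv}. To compare it with \cite[Theorem 6.2]{D}, note that the policy gradient theorem and $\E|\A_t|\le A_*+\delta$ give the trivial estimate
\begin{equation}\label{eq:trivial}
\sup_\theta|\nabla J(\theta)|\le T\Pi_*(A_*+\delta).
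\end{equation}
Once $\ell>\epsilon/4$ and there are at least two actions, the clipping term in \cite{D} exceeds $7(TA_*\Pi_*)^2$, and their bound exceeds the square of \eqref{eq:trivial}. So wherever that bound is informative, the two clipping rules produce the same iterates. Wherever it is small, \eqref{eq:step} and the last sentence of Theorem~\ref{thm:main} apply and give \eqref{eq:source} without its second and third terms. The main gain lies beyond that range.

\begin{corollary}\label{cor}
Let $\nu\in(0,1)$ and $\delta\le\nu$. In each of the following cases, $C=O(\nu^{-2})$ cycles of $n=\tilde O(d\nu^{-2})$ rollouts suffice.
\begin{enumerate}
\item[(i)] \emph{Any fixed clip range.} With $\ell=\min\{\epsilon/4,1/(32T)\}$ and $K=\lceil6hL\rceil$, one obtains $\min_{c,e}\E|\nabla J(\theta_{c,e,0})|^2=O(\nu^2)$, for either clipping rule.
\item[(ii)] \emph{Any fixed cycle length.} With $\epsilon=\nu$ and a suitable $K=\tilde O((1+L_s)\nu^{-2})$, one obtains $\E|\nabla J(\tilde\theta)|=O(\nu)$.
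\end{enumerate}
The constants may depend on $\epsilon$ in (i) and on $h$ in (ii).
\end{corollary}

Roughness of the policy class is therefore paid for in epochs. It does not affect the number of cycles, and it enters the number of rollouts only through a logarithm. In (ii), the clip range takes over the role of a small cycle length. The right side of \eqref{eq:source} diverges in that regime.

\section{Sharpness}\label{sec:sharp}

All examples below use exact advantages and rewards bounded by $1$. They are constructed in Appendix~\ref{app:examples}.

\begin{proposition}[The residual $h\epsilon$ is attained]\label{prop:floor}
Let $\epsilon\le1/100$, $\eta\le\epsilon$ and $h=\eta K\ge4$. There is an instance with $T=3$, $d=2$, $A_*=2$, an absolute constant $\Pi_*$ and $L_s\lesssim1/\epsilon$, on which \eqref{eq:exact} satisfies
\[
|\nabla J(\theta_{c,e})|\ge\tfrac1{32}\min\{h\epsilon,\tfrac1{24}\}\qquad\text{for all }c,e.
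\]
\end{proposition}

The constants of the instance do not depend on $\eta$. As $C\to\infty$ and $\eta\to0$ with $h$ fixed, Theorem~\ref{thm:det} and \eqref{eq:trivial} give $O(\min\{h\epsilon,1\})$ for every value of $L_s$. This order is thus exact, and so is the limit $1/\epsilon$ on the order of the cycle length.

\begin{proposition}[Symmetric clipping fails much earlier]\label{prop:sym}
Let $\epsilon\le1/4$ and $h>0$. There is a five-armed bandit with $d=2$, $\ell\lesssim\epsilon$ and $hL\lesssim1$ with the following property. Replace the indicator in \eqref{eq:exact} by $\1\{|r_t-1|\le\epsilon\}$. Then, for every $K$ and $\eta=h/K$, all iterates satisfy $|\nabla J(\theta_{c,e})|\gtrsim G$.
\end{proposition}

So the restriction $\ell\lesssim\epsilon$ in \cite{D} is necessary for the rule studied there. Next, the extra epochs do more than compensate for a small step size.

\begin{proposition}[Policy gradient pays for smoothness]\label{prop:pg}
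Let $L_s\ge1$, $\nu\le1/8$ and $C+1\le L_s/(210\nu^2)$. For every sequence $\eta_c>0$ there is a two-armed bandit with $d=1$, $\Pi_*=A_*=1$ and $L_s$-Lipschitz scores, on which $\theta_{c+1}=\theta_c+\eta_cJ'(\theta_c)$ satisfies $J'(\theta_c)=\nu$ for all $c\le C$.
\end{proposition}

On this class, Corollary~\ref{cor} uses $\tilde O(\nu^{-4})$ rollouts in total. For large $L_s$, that is fewer than the number of exact gradients needed by policy gradient.

\begin{proposition}[The dimension matters]\label{prop:dim}
For all $n,C$ there is a contextual bandit with $d,L_s\lesssim nC$, $A_*=2$ and an absolute constant $\Pi_*$ with the following property. If $m=1$, $\eta\le1/(120nC)$ and $\ell\le\epsilon/4$, then $|\nabla J|\ge1/10$ at every iterate of the first $C$ cycles.
\end{proposition}

Take $n=C\to\infty$ with $\ell$ as in Corollary~\ref{cor}(i) and $K$ of order $nC$. It follows that Theorem~\ref{thm:main} becomes false if $d$ is deleted from $\Lambda$.

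\section{Conclusion and Future Work}

PPO's clipping rule supports cycles of length up to order $1/\epsilon$, symmetric clipping only up to order $\epsilon$, and neither limit depends on the smoothness of the policy. The results are about orders of magnitude: we have not optimized the constants or the powers of $T$, and the step sizes covered are small.

Several questions remain. For $\ell\gg\epsilon$, our bounds multiply the squared sampling error and squared critic bias by $\ell/\epsilon$, and we do not know the best factor. We show that the dimension must enter, but not that it must enter linearly. It would also be of interest to combine the energy argument with a learned critic as in \cite{Su}, or with Adam.

\appendix

\section{Notation and preliminary results}

When one cycle is fixed, we condition on the earlier cycles and write $x_{e,k}=\theta_{c,e,k}$, $x_e=x_{e,0}$ and $\tau=\tau_c$. Thus $x_0=\theta_\old$, and $x_K$ starts the next cycle. Let $v_e=(x_{e+1}-x_e)/\alpha$. We denote minibatch averages by $f_{\mathcal B}$ and $g_{\mathcal B}$, and set $\hat F=\frac1N\sum_if_i$, so that $\E\hat F=F$. Let $U$ be the closed ball of radius $1/\Pi_*$ around $x_0$.

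\begin{lemma}[Single transitions]\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(i)] We have $f_i(x_0)=0$ and $f_i\le TA_*\epsilon=\frac43\rho G$. On $U$, $f_i$ is $G$-Lipschitz and $|g_i|\le G$.
\item[(ii)] For $x,y\in U$, we have $f_i(y)\le f_i(x)+\langle g_i(x),y-x\rangle+\frac L2|y-x|^2$.
\item[(iii)] Within distance $2\rho$ of $x_0$, we have $|r_i-1|<\epsilon$, and $g_i=\nabla f_i$ is $L$-Lipschitz.
\end{enumerate}
If $\ell\le\epsilon/4$, all iterates stay within $hG\le\rho$ of $x_0$. Then $\tau=K$ and the two clipping rules agree.
\end{lemma}

\begin{proof}
Write $a=\hat\A^i$ and $f_i=T\gamma^{t_i}\varphi\circ\lambda$, where $\lambda=\log r_i$ and $\varphi(z)=\min\{(\e^z-1)a,\epsilon|a|\}$. The function $\lambda$ is $\Pi_*$-Lipschitz with $L_s$-Lipschitz gradient, and $|\lambda|\le1$ on $U$. On $[-1,1]$, $\varphi$ has at most one kink, at which its derivative jumps downward. Elsewhere $|\varphi'|,|\varphi''|\le3|a|$. This gives (i). It also gives, for either one-sided derivative,
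\[
\varphi(z')\le\varphi(z)+\varphi'(z)(z'-z)+\tfrac32|a|(z'-z)^2.
\]
Insert $z=\lambda(x)$ and $z'=\lambda(y)$. Since $|z'-z|\le\Pi_*|y-x|$ and $|z'-z-\langle\nabla\lambda(x),y-x\rangle|\le\frac{L_s}2|y-x|^2$, we get (ii). In (iii), $|\lambda|\le\epsilon/2$, so $|r_i-1|<\epsilon$, and $\nabla r_i=r_i\nabla\lambda$ is $3(\Pi_*^2+L_s)$-Lipschitz. The last claim holds because every step taken from a point of $U$ has length at most $\eta G$.
\end{proof}

\begin{lemma}[Uniform sampling error]\label{lem:dev}
Assume \eqref{eq:step} and let $U'=\{x\in U:|x-x_0|\le hG\}$. There is a random variable $Z\ge0$ with $\E Z^2\lesssim G^2d\log(3nK)/n$ such that, for all $x\in U'$,
\begin{equation}\label{eq:Z}
|\hat F(x)-F(x)|\le Z|x-x_0|,\qquad |\nabla\hat F(x)-\nabla F(x)|\le Z\quad\text{if }|x-x_0|\le\rho.
\end{equation}
\end{lemma}

\begin{proof}
Let $Y$ be the distance between the average of $n$ i.i.d.\ vectors of norm at most $G$ and their mean. Then $\E Y^2\le G^2/n$. Changing one vector changes $Y$ by at most $2G/n$, so the bounded differences inequality \cite{McD} gives
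\[
\mathbb P(Y>G/\sqrt n+t)\le\exp(-nt^2/(2G^2)).
\]
By a union bound and integration, the maximum of $M$ such variables has second moment $\lesssim G^2(1+\log M)/n$.

Now $\hat F$ is the average of $n$ i.i.d.\ functions $f$, one per rollout. Each is an average of $T$ of the $f_i$ and so inherits Lemma~\ref{lem:basic}. Consider the two fields
\[
\nabla f(x)\ \text{ on }U'\cap\{|x-x_0|\le\rho\},\qquad
\frac{f(x)}{|x-x_0|}\ \text{ on }U'\cap\{|x-x_0|\ge\rho\}.
\]
Both are bounded by $G$, and their Lipschitz constants are at most $L$ and $2G/\rho$. Let $Z$ be the largest deviation of their empirical means from their expectations. Take nets of mesh $G/(L\sqrt n)$ and $\rho/\sqrt n$, respectively. Passing to the nets changes $Z$ by at most $4G/\sqrt n$.

A subset of a ball of radius $R$ has an $r$-net of at most $(1+2R/r)^d$ points. Since $hL\le K$ and $hG/\rho\le K$ by \eqref{eq:step}, each net has at most $(3nK)^d$ points. This proves the moment bound. For $|x-x_0|<\rho$, the first inequality in \eqref{eq:Z} follows by integrating the second.
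\end{proof}

\section{Policy improvement theory}\label{app:surrogate}

\begin{proof}[Proof of Theorem~\ref{thm:surrogate}]
For a state $s$ reachable at time $t$, let $w_t(s)=\mathbb P^{\pi_\theta}(S_t=s)/\mathbb P^{\pi_{\theta_\old}}(S_t=s)$. Then
\[
|\nabla\log w_t(s)|=\Big|\E^{\pi_\theta}\Big[\sum_{j<t}\nabla\log\pi_\theta(A_j;S_j)\,\Big|\,S_t=s\Big]\Big|\le T\Pi_*.
\]
Hence $W^{-1}\le w_t\le W$, where $W=\e^{T\Pi_*D}\le\e$. Below, $w_t=w_t(S_t)$ and expectations are under $\pi_{\theta_\old}$. We change measure in \eqref{eq:pdl} and use $\E[\A_t\mid S_t]=0$ to get
\begin{equation}\label{eq:identity}
J(\theta)-J(\theta_\old)=\sum_{t<T}\gamma^t\,\E\big[w_t(r_t-1)(\hat\A_t-\zeta_t)\big].
\end{equation}
We have $|r_t-1|\le(\e-1)\Pi_*D$. So the terms with $\zeta_t$ contribute at most $\e(\e-1)T\Pi_*D\delta\le5T\Pi_*\delta D$ in absolute value. Treating the two signs of $\psi_t$ separately gives
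\[
w_t(r_t-1)\hat\A_t\ge w_t\psi_t\ge W\psi_t-(W-W^{-1})\psi_t^+.
\]
Here $W-W^{-1}\le3T\Pi_*D$ and $\psi_t^+\le A_*\min\{\epsilon,2\Pi_*D\}$. Summing over $t$ proves \eqref{eq:improve}.

If $D\le\rho$, nothing is clipped near $\theta$, and $\nabla F=\sum_t\gamma^t\E[\hat\A_t\nabla r_t]$. Moreover,
\[
|\nabla(w_t(r_t-1))-\nabla r_t|\le|r_t-1||\nabla w_t|+|w_t-1||\nabla r_t|\le2\e(\e-1)T\Pi_*^2D\le10T\Pi_*^2D.
\]
In particular $|\nabla(w_t(r_t-1))|\le13\Pi_*$. The identity \eqref{eq:identity} holds for all $\theta$. Differentiating it yields $|\nabla J-\nabla F|\le10T^2A_*\Pi_*^2D+13T\Pi_*\delta$, which implies \eqref{eq:gradbias}.
\end{proof}

\section{Convergence Proofs}\label{app:conv}

Condition \eqref{eq:step} is in force throughout this section.

\subsection{Epochs before clipping starts}

\begin{lemma}[Unclipped epochs]\label{lem:smooth}
There are variables $\bar M_e\ge0$ with $\E[\bar M_e^2\1\{e<\tau\}]\le G^2/N$ such that, on $\{e<\tau\}$,
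\[
\hat F(x_{e+1})-\hat F(x_e)\ge\frac\alpha4\big(|\nabla\hat F(x_e)|^2+|v_e|^2\big)-\alpha\bar M_e^2.
\]
\end{lemma}

\begin{proof}
On $\{e<\tau\}$, the epoch stays within $\rho+\alpha G\le2\rho$ of $x_0$, so Lemma~\ref{lem:basic}(iii) applies. Put $p=\nabla\hat F(x_e)$ and
\[
M_k=\frac1N\sum_{j<k}\sum_{i\in\mathcal B_j}(g_i(x_e)-p),\qquad
\bar M_e=\frac1m\sum_{k<m}|M_k|,\qquad
V=\frac1m\sum_{k<m}|x_{e,k}-x_e|.
\]
The buffer, the point $x_e$ and the event $\{e<\tau\}$ are determined before the permutation of epoch $e$ is drawn. Two draws without replacement from a centered population have nonpositive expected inner product. Conditionally, therefore, $\E|M_k|^2\le kBG^2/N^2\le G^2/N$. Jensen's inequality gives the same bound for $\bar M_e^2$.

From
\[
x_{e,k}-x_e=\eta kp+\alpha M_k+\eta\sum_{j<k}\big(g_{\mathcal B_j}(x_{e,j})-g_{\mathcal B_j}(x_e)\big)
\]
we get $V\le\alpha|p|+\alpha\bar M_e+\alpha LV$. The epoch uses every transition once and $\alpha L\le1/6$, so $|v_e-p|\le LV\le(|p|+\bar M_e)/5$. By smoothness,
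\[
\hat F(x_{e+1})-\hat F(x_e)\ge\alpha\langle p,v_e\rangle-\frac{L\alpha^2}2|v_e|^2
=\frac\alpha2\big(|p|^2+(1-\alpha L)|v_e|^2-|v_e-p|^2\big).
\]
Inserting $|v_e-p|^2\le\frac2{25}(|p|^2+\bar M_e^2)$ proves the claim.
\end{proof}

\subsection{Epochs with active clipping}

Once clipping is active, the iterates may oscillate across kinks, and $\hat F$ need not increase in each epoch. Its total increase still controls the net displacement.

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $\ell>\epsilon/4$ and $0\le a<b\le K$. Suppose that all iterates from $x_a$ to $x_b$ lie in $U$. Then, for every choice of permutations,
\[
\hat F(x_b)-\hat F(x_a)\ge\frac{|x_b-x_a|^2}{4h}-h\xi.
\]
\end{lemma}

\begin{proof}
Let $a\le e<b$ and $y\in U$. Apply Lemma~\ref{lem:basic}(ii) to $f_{\mathcal B_k}$ at $x_{e,k}$. As $|x_{e,k}-x_{e+1}|\le\alpha G$, part (i) of that lemma gives
\[
f_{\mathcal B_k}(y)\le f_{\mathcal B_k}(x_{e+1})+\langle g_{\mathcal B_k}(x_{e,k}),y-x_{e+1}\rangle+L|y-x_{e+1}|^2+2\alpha G^2+L\alpha^2G^2.
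\]
Average over $k$, and use $2\alpha\langle v_e,y-x_{e+1}\rangle\le|y-x_e|^2-|y-x_{e+1}|^2$. This yields
\begin{equation}\label{eq:three}
\hat F(x_{e+1})-\hat F(y)\ge\frac{|y-x_{e+1}|^2-|y-x_e|^2}{2\alpha}-L|y-x_{e+1}|^2-3\alpha G^2.
\end{equation}
Define comparison points in $U$ by
\[
y_a=x_a,\qquad y_{e+1}=(1-\beta_e)y_e+\beta_ex_{e+1},\qquad
\beta_e=\max\Big\{\frac1{b-e},6\alpha L\Big\}\le1.
\]
Since $\beta_{b-1}=1$, we have $y_b=x_b$. With $u_e=|x_{e+1}-y_e|$,
\[
|y_{e+1}-y_e|=\beta_eu_e,\qquad |y_{e+1}-x_{e+1}|=(1-\beta_e)u_e.
\]
Apply Lemma~\ref{lem:basic}(ii) at the base point $y_{e+1}$, once towards $y_e$ and once towards $x_{e+1}$. Combining the two inequalities with weights $1-\beta_e$ and $\beta_e$ cancels the linear terms and leaves
\[
\hat F(y_{e+1})-\hat F(y_e)\ge\beta_e\big(\hat F(x_{e+1})-\hat F(y_e)\big)-\tfrac L2\beta_eu_e^2.
\]
Insert \eqref{eq:three} with $y=y_e$ and sum over $e$. With $\beta_b:=0$, we obtain
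\[
\hat F(x_b)-\hat F(x_a)\ge\sum_{e=a}^{b-1}\frac{u_e^2}{2\alpha}\Big[\beta_e-\beta_{e+1}(1-\beta_e)^2-3\alpha L\beta_e\Big]-3\alpha G^2\sum_{e=a}^{b-1}\beta_e.
\]
We claim that $\beta_{e+1}(1-\beta_e)\le\beta_e$. This is clear if $\beta_{e+1}\le6\alpha L$. Otherwise $\beta_{e+1}=1/(b-e-1)$, and it follows from $1-\beta_e\le(b-e-1)/(b-e)$. Since also $3\alpha L\le\beta_e/2$, the bracket is at least $\beta_e^2/2$. By Cauchy--Schwarz, the first sum is thus at least
\[
\frac1{4\alpha}\sum_{e=a}^{b-1}|y_{e+1}-y_e|^2\ge\frac{|x_b-x_a|^2}{4\alpha K}.
\]
Finally, $\sum_e\beta_e\le6hL+1+\log K$, so the subtracted term is at most $h\xi$.
\end{proof}

\begin{lemma}[Implicit trust region]\label{lem:trust}
Suppose that
\begin{equation}\label{eq:nontrivial}
h\xi\le\rho G\qquad\text{and}\qquad T^2\ell\min\{\ell,\epsilon\}\le\tfrac14.
\end{equation}
Then every iterate $x$ of the cycle satisfies $\Pi_*|x-x_0|\le2\sqrt{\ell\min\{\ell,\epsilon\}}\le1/T$ and lies in $U'$.
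\end{lemma}

\begin{proof}
Steps taken from $U$ have length at most $\eta G$. So as long as the iterates remain in $U$, they are within $hG=\ell/\Pi_*$ of $x_0$. This settles the case $\ell\le\epsilon$.

Let $\ell>\epsilon$, that is, $hG>4\rho$. Suppose that all iterates up to $x_b$ lie in $U$. Lemmas~\ref{lem:energy} and~\ref{lem:basic}(i) give
\[
|x_b-x_0|^2\le4h\big(\tfrac43\rho G+h\xi\big)\le\tfrac{28}3h\rho G.
\]
While it stays in $U$, the next epoch moves by at most $\alpha G\le\rho\le\frac12\sqrt{h\rho G}$. Step by step, its iterates are therefore within $4\sqrt{h\rho G}=2\sqrt{\ell\epsilon}/\Pi_*$ of $x_0$, and hence in $U$. Induction on $b$ completes the proof.
\end{proof}

\subsection{Proof of the stochastic case, Theorem~\ref{thm:main}}

If the first condition in \eqref{eq:nontrivial} fails, then $\ell\xi/\epsilon=hG\xi/(4\rho)>G^2/4$. If the second fails, then $T\ell>1/2$ and $\ell\chi/\epsilon>G^2/4$. In both cases the theorem follows from \eqref{eq:trivial}. We may thus assume \eqref{eq:nontrivial}, so that Lemma~\ref{lem:trust} applies.

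\paragraph{Step 1: the energy of a cycle.} Define
\[
\Gamma=\alpha\sum_{e<\tau}\big(|\nabla\hat F(x_e)|^2+|v_e|^2\big)+\frac{|x_K-x_\tau|^2}h,
\qquad \mathcal E=\alpha\sum_{e<\tau}\bar M_e^2+h\xi.
\]
Use Lemma~\ref{lem:smooth} for $e<\tau$. If $\tau<K$, then $\ell>\epsilon/4$, and we use Lemma~\ref{lem:energy} from $\tau$ to $K$. Together these give
\begin{equation}\label{eq:gain}
\hat F(x_K)\ge\Gamma/4-\mathcal E,\qquad \E\,\mathcal E\le h(G^2/N+\xi).
\end{equation}
By Cauchy--Schwarz,
\begin{equation}\label{eq:dist}
|x_e-x_0|^2\le h\Gamma\quad(e\le\tau),\qquad D^2:=|x_K-x_0|^2\le2h\Gamma.
\end{equation}

\paragraph{Step 2: ascent of the return.} Apply \eqref{eq:improve} at $x_K$. The exponential factor lies in $[1,3]$, so \eqref{eq:Z} and \eqref{eq:gain} yield
\[
J(x_K)-J(x_0)\ge\Gamma/4-3\mathcal E-(3Z+5T\Pi_*\delta)D-TGD\min\{\epsilon,2\Pi_*D\}.
\]
If $T\ell\le1/32$, the last term is at most $4T\ell\Gamma\le\Gamma/8$ by \eqref{eq:dist}. Otherwise it is at most $TG\epsilon\sqrt{2h\Gamma}\le\Gamma/8+4h\chi$. Similarly, the term before it is at most $\Gamma/16+8h(3Z+5T\Pi_*\delta)^2$. Hence
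\begin{equation}\label{eq:ascent}
\Gamma/16\le J(x_K)-J(x_0)+3\mathcal E+144hZ^2+400hT^2\Pi_*^2\delta^2+4h\chi.
\end{equation}
Write $\bar\E$ for the expectation averaged over the $C$ cycles. The increments of $J$ telescope, so Lemma~\ref{lem:dev} and \eqref{eq:gain} give
\begin{equation}\label{eq:budget}
\bar\E\,\Gamma\lesssim hX,\qquad \bar\E Z^2\lesssim X.
\end{equation}

\paragraph{Step 3: from the buffer gradient to the true gradient.} Let $e<\tau$. Then $|x_e-x_0|\le\min\{\rho,\sqrt{h\Gamma}\}$. So $4T\Pi_*G|x_e-x_0|$ is at most $\sqrt{\Gamma/h}$ if $T\ell\le1/32$, and at most $TG\epsilon=\sqrt\chi$ otherwise. By \eqref{eq:gradbias}, \eqref{eq:Z} and \eqref{eq:budget},
\begin{equation}\label{eq:transfer}
|\nabla J(x_e)-\nabla\hat F(x_e)|\le Y:=Z+13T\Pi_*\delta+\sqrt{\Gamma/h}+\sqrt\chi,\qquad \bar\E Y^2\lesssim X.
\end{equation}

\paragraph{Step 4: the two bounds.} Let $K_0=\min\{K,\lceil\rho/(\alpha G)\rceil\}$. For $e<K_0$ we have $|x_e-x_0|\le e\alpha G<\rho$, so $K_0\le\tau$. Therefore
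\[
\frac1{K_0}\sum_{e<K_0}|\nabla J(x_e)|^2\le\frac{2\Gamma}{\alpha K_0}+2Y^2
\le2\max\Big\{1,\frac{4\ell}\epsilon\Big\}\frac\Gamma h+2Y^2.
\]
As $K_0$ is deterministic, applying $\bar\E$ proves \eqref{eq:main1}.

Next let $p=\min_{e<\tau}|\nabla\hat F(x_e)|$. If $\tau=K$, then $\Gamma\ge hp^2$. If $\tau<K$, then
\[
\Gamma\ge2p\,\alpha\sum_{e<\tau}|v_e|\ge2p\,|x_\tau-x_0|\ge2p\rho.
\]
By \eqref{eq:transfer}, the minimizing point satisfies $|\nabla J|\le\sqrt{\Gamma/h}+\Gamma/(2\rho)+Y$. Since $h/\rho=4\ell/(\epsilon G)$, Jensen's inequality and \eqref{eq:budget} prove \eqref{eq:main2}.

\paragraph{Step 5: short cycles.} Let $\ell\le\epsilon/4$. By Lemma~\ref{lem:basic}, $\tau=K$ and the clipping rules agree. Put $Z_0=|\nabla\hat F(x_0)-\nabla F(x_0)|$, so that $\E Z_0^2\le G^2/n$. We used \eqref{eq:Z} only at the points $x_e$, which now lie within $\min\{\rho,\sqrt{h\Gamma}\}$ of $x_0$. On that ball, Lemma~\ref{lem:basic}(iii) shows that \eqref{eq:Z} holds with $Z=Z_0+2L\sqrt{h\Gamma}$. If $hL\le1/200$, then
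\[
144hZ^2\le288hZ_0^2+1152(hL)^2\Gamma\le288hZ_0^2+\Gamma/32.
\]
The last term is absorbed by the left side of \eqref{eq:ascent}. Thus \eqref{eq:budget} holds with $\Lambda=1$, and Steps 3 and 4 are unchanged. \qed

\subsection{Proofs of Theorem~\ref{thm:det} and Corollary~\ref{cor}}

For Theorem~\ref{thm:det}, replace the buffer average by the expectation. Lemma~\ref{lem:basic} is preserved under expectations. The preceding proof therefore applies with $\hat F=F$, $m=1$ and $Z=\bar M_e=\delta=0$. It gives \eqref{eq:main2} with $X=\Delta_0/(hC)+\xi+\chi$. Now expand the right side. We have $\ell\chi/(\epsilon G)=GT^2\ell\epsilon\,\1\{T\ell>1/32\}$, and $\sqrt\chi$ is at most $32$ times this quantity.

In Corollary~\ref{cor}(i), condition \eqref{eq:step} holds and $\xi=\chi=0$. The stated $C$ and $n$ give $X=O(\nu^2)$, and we apply \eqref{eq:main1}. In (ii), $\chi=O(\nu^2)$. Choose $K\ge\max\{6hL,4\ell/\nu\}$ large enough that $\xi\le\nu^2$. Then \eqref{eq:step} holds and again $X=O(\nu^2)$. As $\ell/\epsilon=O(1/\nu)$, the right side of \eqref{eq:main2} is $O(\nu)$. \qed

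\section{Construction of the examples}\label{app:examples}

Auxiliary symbols are local to each proof, and all runs start at the origin. Fix a smooth nondecreasing $\sigma:\R\to[0,1]$ with $\sigma=0$ on $(-\infty,\frac12]$, $\sigma=1$ on $[\frac34,\infty)$ and $\sigma'\le8$.

\subsection{Proof of Proposition~\ref{prop:floor}}

We first prescribe the surrogate gradient. We then build a periodic policy class in which the shift of the state distribution cancels all gains. Put $\kappa=\min\{h\epsilon,1/24\}$, so that $\kappa\ge4\epsilon$.

\paragraph{The surrogate gradient.} For a period $P\ge\kappa$ let
\[
z(\theta_1)=\mathrm{dist}(\theta_1,P\mathbb Z)/\epsilon,\qquad
\phi(\theta_1)=\kappa/h+\kappa\min\{1,(2-z(\theta_1))^+\}.
\]
Run $K$ steps of $\theta_1\mapsto\theta_1+\eta\phi(\theta_1)$ from $0$. The end point depends continuously on $P$ and is at least $\kappa$. For $P=\kappa+5\epsilon$ it is at most $\kappa+3\epsilon$, because steps are shorter than $\epsilon$ and $\phi=\kappa/h$ on $[2\epsilon,\kappa+3\epsilon]$. So we can fix $P\in[\kappa,3\kappa]$ for which the end point is exactly $P$. Define $a=\epsilon/2$, and define $b$ by
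\[
ab=\int_0^P\phi=\kappa P/h+3\epsilon\kappa\le6\epsilon\kappa.
\]
Then $b\le12\kappa\le1/2$.

\paragraph{The MDP.} Let $\gamma=1$ and let the actions be $\pm1$. There is one state at time $0$ and one at time $2$. The state at time $1$ records $A_0$. The rewards are $R_0=0$, $R_1=A_1$ and $R_2=\kappa A_2$. A policy is specified by the means
\[
\E A_0=v,\qquad \E[A_1\mid A_0]=w+A_0u,\qquad \E A_2=y.
\]
Then $J=w+uv+\kappa y$, and the advantage at time $0$ is $u(A_0-v)$.

Let $(u_k,v_k)_{k\in\mathbb Z}$ have period four, with values $(0,b)$, $(a,-b)$, $(0,-b)$, $(-a,b)$ for $k=0,1,2,3$. For every $k$,
\begin{equation}\label{eq:levels}
v_k(u_{k+1}-u_k)=ab,\qquad\text{and}\qquad u_k=0\ \text{ or }\ v_{k+1}=v_k.
\end{equation}
For $\theta_1=(k+x)P$ with $x\in[0,1)$, and with $z=z(\theta_1)$, set
\begin{align*}
(u,v)&=(1-\sigma(x))(u_k,v_k)+\sigma(x)(u_{k+1},v_{k+1}),\\
w&=\int_0^{xP}\phi-ab\,\sigma(x)-\kappa\epsilon\,\sigma(2z),\\
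y&=\epsilon\,\sigma(2z)+\tfrac\epsilon{32}\,\sigma(z)\big(2+\sin(\theta_2/\epsilon)\big).
\end{align*}
These functions are continuously differentiable on $\R^2$: the pieces match at multiples of $P$, and $\sigma(z)$ and $\sigma(2z)$ are constant near the kinks of $z$. Since $a,b\lesssim P$ and $P\ge4\epsilon$, their gradients are $\lesssim1$, with Lipschitz constants $\lesssim1/\epsilon$. All action probabilities are at least $1/4$. This gives the claimed bounds on the scores.

\paragraph{One cycle.} Suppose a cycle starts at $(kP,0)$, where $w=y=0$. Consider parameters with $kP\le\theta_1<(k+1)P$.

Time $0$ contributes nothing to the surrogate or its gradient. Indeed, by \eqref{eq:levels} either the advantage is zero or the policy at time $0$ is constant.

At time $1$ we have $|w|\le ab+\kappa\epsilon\le\epsilon/3$, so $|r_1-1|\le(\epsilon/3+a)/(1-a)<\epsilon$. Nothing is clipped, and the contribution is $w+v_k(u-u_k)=w+ab\,\sigma(x)$.

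At time $2$, both actions have $(r_2-1)\A_2=\kappa y$ and $|\A_2|=\kappa$. As $\sigma(z)>0$ implies $\sigma(2z)=1$, the contribution is $\kappa\min\{y,\epsilon\}=\kappa\epsilon\,\sigma(2z)$. Ties do not matter, since $\nabla y=0$ wherever $y=\epsilon$.

In total $F=\int_0^{xP}\phi$, and the update direction is $(\phi(\theta_1),0)$. By the choice of $P$, the cycle ends at $((k+1)P,0)$. So $\theta_2=0$ at all iterates.

\paragraph{The true gradient.} Let $\theta_2=0$. If $z\ge1$, then $\partial_2J=\kappa/32$. If $z<1$, then $x<1/4$ or $x>3/4$, so $\sigma'(x)=0$. In that case $\partial_1J\ge\phi-\frac\kappa{16}\sigma'(z)\ge\kappa/2$. \qed

\subsection{Proof of Proposition~\ref{prop:sym}}

Arms $1$ to $4$ pay $1$, and arm $5$ pays $0$. Put
\[
\beta=\frac\epsilon8,\qquad u_*=\frac23+\frac\epsilon2,\qquad \lambda=\frac{\beta(1-u_*)}2,\qquad P=\sqrt{h\lambda}.
\]
Note that $\epsilon/80\le\lambda\le\epsilon/48$. Let $q_0=(\frac16+\beta,\frac16,\frac16-\beta)$, and let $q_{k+1}$ be the cyclic right shift of $q_k$. From $q_k$ to $q_{k+1}$, the largest entry falls by $2\beta$ and the other two rise by $\beta$. For $\theta=P(k+x,z)$ with $k\in\mathbb Z$ and $x\in[0,1)$, set
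\[
v=\sigma(x+\tfrac18\sin z),\qquad u=u_*\sigma(2x)+(1-u_*)v,\qquad w=\lambda(x-v),
\]
\[
\pi_\theta=\big((1-u)q_k+uq_{k+1},\ \tfrac14+w,\ \tfrac14-w\big).
\]
This policy is smooth in $\theta$, and $J=\frac34+w$. The probabilities are at least $1/8$. Their first derivatives are $\lesssim\epsilon/P$ and their second derivatives are $\lesssim\epsilon/P^2$. So we may take $A_*=1$, take $\Pi_*$ to be an absolute multiple of $\epsilon/P$, and take $L_s\lesssim\epsilon/P^2$. Then $\ell\lesssim\epsilon$ and $hL\lesssim1$.

Suppose a cycle starts at $(kP,0)$, and consider $kP\le\theta_1<(k+1)P$. The falling arm has advantage $1/4$ and $|r-1|=2\beta u/(\frac16+\beta)$. It is discarded exactly when $u>u_*$. This is equivalent to $v>0$, because $v>0$ implies $x>3/8$ and hence $\sigma(2x)=1$. The other arms have $|r-1|\le\max\{\beta/(\frac16-\beta),4\lambda\}<\epsilon$ and are never discarded.

Without clipping, the update direction is $\nabla J=\nabla w$. Where $v>0$, the discarded term is $-\frac\beta2\nabla u=-\lambda\nabla v$. Where $v=0$, also $\nabla v=0$. The update direction is therefore
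\[
\nabla w+\lambda\nabla v=(\lambda/P,0)
\]
throughout. The cycle moves by $h\lambda/P=P$ and ends at $((k+1)P,0)$. On the line $z=0$,
\[
|\nabla J|=\frac\lambda P\sqrt{(1-\sigma'(x))^2+\sigma'(x)^2/64}\ge\frac{\lambda}{\sqrt{65}\,P}\gtrsim G.
\]
\qed

\subsection{Proof of Proposition~\ref{prop:pg}}

We embed a standard interpolation argument \cite{CGT,CBS} in a bandit. Put $\theta_c=\nu\sum_{j<c}\eta_j$ and $l=16\pi\nu/L_s$. Define $f$ by $f(0)=0$ and the following derivative. On an interval $[\theta_c,\theta_{c+1}]$, $c<C$, of length less than $l$, let $f'=\nu$. On a longer interval, let $f'(\theta)=\nu\cos(2\pi(\theta-\theta_c)/P_c)$, where $P_c\in[l,2l]$ divides the length of the interval. Outside $[\theta_0,\theta_C]$, continue $f'$ by cosines of amplitude $\nu$ and period $l$.

Then $f'(\theta_c)=\nu$ for all $c\le C$, $|f'|\le\nu$, and $f'$ is $(L_s/8)$-Lipschitz. A short interval raises $f$ by at most $\nu l$. On a cosine piece, $f$ stays within $\nu l$ of its starting value and returns to it after every period. Hence $|f|\le(C+1)\nu l\le1/4$.

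Play an arm of reward $1$ with probability $\frac12+f$, and otherwise an arm of reward $0$. Then $J=\frac12+f$, so the iterates are the points $\theta_c$. The scores are bounded by $4\nu\le1$, with Lipschitz constant at most $L_s/2+16\nu^2\le L_s$. \qed

\subsection{Proof of Proposition~\ref{prop:dim}}

As in overfitting examples for stochastic optimization \cite{Amir}, extra coordinates record the sample. Take $M=30nC$ equally likely contexts and $\theta=(x,z_1,\dots,z_M)$. The action $A\in\{\pm1\}$ is also the reward. In context $s$, its mean is
\[
p_s(\theta)=\tfrac14\sin x+\tfrac1M\tanh(Mz_s)\,(2+\sin Mx).
\]
We have $|p_s|\le1/2$, $|\nabla p_s|\lesssim1$ and $\|\nabla^2p_s\|\lesssim M$, which gives the claimed constants. Nothing is clipped, so a sample $(s,a)$ contributes $\omega\nabla p_s(\theta)$, where
\[
\omega=\frac{1-ap_s(\theta_\old)}{1+ap_s(\theta_\old)}\in[\tfrac13,3].
\]
Thus every $z_s$ is nondecreasing, and it stays at $0$ until $s$ is sampled. Also $\partial_xp_s=\frac14\cos x+\tanh(Mz_s)\cos Mx$, so one step moves $x$ by at most $4\eta\le1/M$.

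Fix a cycle. While a sampled context has $\tanh(Mz_s)<1/2$, its coordinate $z_s$ grows by at least $\eta/(4n)$ per step. After $\lceil4n/(\eta M)\rceil$ steps, if the cycle lasts that long, all sampled contexts have $\tanh(Mz_s)\ge1/2$. Until then, $x$ moves by at most $(16n+1)/M$.

From then on, $x$ cannot increase where $\cos Mx\le-1/2$, and cannot decrease where $\cos Mx\ge1/2$. Both kinds of interval are longer than one step and recur with period $2\pi/M$. So $x$ stays within a further $2\pi/M$ for the rest of the cycle.

Each cycle thus displaces $x$ by at most $24n/M$, and $|x|\le1$ during all $C$ cycles. At most $nC$ contexts are ever sampled. Since $J=\frac1M\sum_sp_s$, we conclude that $\partial_xJ\ge\frac14\cos1-\frac1{30}>\frac1{10}$ at every iterate. \qed

\end{document}
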